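# Exponential Width without Chaining: An Elementary Comparison with the Gaussian Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Sivakumar, Banerjee and Ravikumar proved that the exponential width of a set in $\mathbb{R}^p$ exceeds its Gaussian width by a factor of at most $c\sqrt{\log p}$. Their proof rests on the majorizing measure theorem and a decomposition theorem of Talagrand. We give a proof that uses only Jensen's inequality and one-variable calculus. It comes from a single identity: a vector of independent symmetric exponential variables is an integral of conditional expectations of one standard Gaussian vector. The resulting factor is $\sqrt{2\log p}+\sqrt{\pi/2}$ for every set and every $p$, so that $c=3$ works for all $p\ge 2$.

## 1 Introduction

Let $y\in\mathbb{R}^n$ and $X\in\mathbb{R}^{n\times p}$ be observed under the linear model $y=X\theta^*+\omega$. When $\theta^*$ is small in some norm $R(\cdot)$, a standard estimate of it is

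$$\hat\theta=\operatorname*{argmin}_{\theta\in\mathbb{R}^p}\ \frac{1}{2n}\|y-X\theta\|_2^2+\lambda_nR(\theta)\,. \tag{1}$$

For sub-Gaussian $X$ and $\omega$, the error of (1) is governed by the Gaussian widths $w_g$ of sets associated with $R$. Sivakumar, Banerjee and Ravikumar [8] studied sub-exponential $X$ and $\omega$, where the exponential width $w_e$ takes over this role. Their main theorem [8, Theorem 1] states that for an absolute constant $c$ and every $T\subset\mathbb{R}^p$,

$$w_e(T)\le c\cdot w_g(T)\sqrt{\log p}\,, \tag{2}$$

where $p\ge2$ is implicit. This inequality turns known Gaussian width computations into recovery bounds. Its proof in [8] passes to $\gamma$-functionals by the majorizing measure theorem, splits $T$ by a decomposition theorem, and bounds one of the two parts by chaining with two metrics. All three tools are from [9].

Other routes to (2) are known. Eldan and Lehec [4] compare general isotropic log-concave vectors with Gaussian ones by stochastic localization, and the factor $C\sqrt{\log p}$ for that whole class appears in [1, Corollary 1.3]. The closest elementary work is by Adamczak, Prochno, Strzelecka and Strzelecki [2, Lemma 2.20 and Section 3.2]. Working with operator norms, they couple each heavy-tailed entry with the product of a Gaussian and an independent scale, and pay for the largest scale. For the symmetric exponential law the coupling can be replaced by an exact scale mixture identity [3], [5, Section 2]. This gives the simplest earlier argument for (2) that we know of, and we regard it as known although we have not seen it written in this form.

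In this paper we prove (2) without chaining and without mixtures. We observe only the signs of those Gaussian coordinates whose size exceeds a threshold $z$, and form the conditional mean of the Gaussian vector. Integrating this conditional mean over $z$ gives exactly an exponential vector. By Jensen's inequality each threshold costs at most $w_g(T)$, and thresholds above $\sqrt{2\log p}$ contribute little.

Section 2 fixes notation and compares the arguments. Section 3 proves (2). Section 4 gives two consequences for the estimator (1), and Section 5 concludes.

## 2 Background and Preliminaries

### 2.1 Problem setup

Logarithms are natural, $b_1,\dots,b_p$ is the standard basis of $\mathbb{R}^p$, and $T\subset\mathbb{R}^p$ is nonempty. We write $h(x)=\sup_{t\in T}\langle x,t\rangle$ for the support function of $T$.

**Gaussian width:** $w_g(T)=E\,h(g)$, where $g$ has i.i.d. $N(0,1)$ entries.

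**Exponential width:** $w_e(T)=E\,h(e)$, where $e$ has i.i.d. symmetric entries with $P(|e_j|\ge u)=\exp(-u)$. We call $e$ an exponential vector. Entries that are centered but not symmetric are covered in Section 3.3.

**Normalization:** Translating $T$ changes neither width, so we may assume $0\in T$, and hence $h\ge0$. Then $w_g(T)\ge E\max(0,\langle g,t\rangle)=\|t\|_2/\sqrt{2\pi}$ for every $t\in T$. An unbounded set therefore has $w_g(T)=\infty$, and only bounded sets need to be considered.

### 2.2 Contributions

Our contribution is the proof in Section 3.2, which needs none of the three chaining theorems used in [8]. The more demanding comparison is with the mixture argument, which has three ingredients:

1. The identity in law $e_j=\sqrt{2\tau_j}\,g_j$, with independent standard exponential scales $\tau_j$. It is usually proved by computing characteristic functions and invoking their uniqueness theorem.
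2. The contraction principle [7, Theorem 4.4], or another comparison between Gaussian vectors, applied conditionally to replace every $\tau_j$ by $\max_k\tau_k$.
3. A bound on the expectation of this maximum.

We use none of these, and we introduce no random variable beyond functions of $g$. The only fact about the Gaussian law that matters is that $x\exp(-x^2/2)$ has antiderivative $-\exp(-x^2/2)$. The mixture argument is also very short once its ingredients are quoted, so the gain over it lies in the prerequisites rather than in the number of lines.

The devices we combine are classical. Conditioning a Gaussian vector on its signs, our case $z=0$, is the usual way to compare Rademacher and Gaussian averages [7, Section 4.2]. Slicing random coefficients into level sets is the idea behind multiplier inequalities [10, Lemma 2.9.1]. It is also well known that the Gaussian hazard rate equals the truncated mean, and that a cumulative hazard evaluated at its own variable is exponential. We have not found identity (8) below, or this use of it, in the literature.

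## 3 Comparison of Gaussian and Exponential Widths

### 3.1 Support Functions and Jensen's Inequality

A supremum of integrals is at most the integral of the suprema. Hence, for any measure $\mu$ and any integrable vector-valued function $x$,

$$h\left(\int x\,d\mu\right)\le\int h(x)\,d\mu\,. \tag{3}$$

This includes finite sums. For the same reason, any integrable random vector $Y$ and any random variable $S$ satisfy Jensen's inequality

$$E\,h\big(E[Y\mid S]\big)\le E\,h(Y)\,. \tag{4}$$

### 3.2 The Upper Bound for the Exponential Width

**Theorem 1** *For every $p\ge1$ and every nonempty $T\subset\mathbb{R}^p$,*

$$w_e(T)\le\left(\sqrt{2\log p}+\sqrt{\pi/2}\right)w_g(T)\,. \tag{5}$$

*In particular, $w_e(T)\le3\,w_g(T)\sqrt{\log p}$ for $p\ge2$.*

*Proof:* For $z\ge0$ let $Q(z)=P(|g_1|>z)$. Direct integration gives

$$E\big[\,|g_1|\,\mathbb{I}[|g_1|>z]\,\big]=\sqrt{2/\pi}\,\exp(-z^2/2)=-Q'(z)\,. \tag{6}$$

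Let $S(z)$ be the vector with entries $S_j(z)=\operatorname{sign}(g_j)\,\mathbb{I}[|g_j|>z]$. Since the $g_j$ are independent and symmetric, (6) yields

$$V(z):=E[g\mid S(z)]=-\frac{Q'(z)}{Q(z)}\,S(z)\,. \tag{7}$$

Hence $\int_0^\infty V_j(z)\,dz=-\operatorname{sign}(g_j)\log Q(|g_j|)$. The variable $Q(|g_j|)$ is uniform on $(0,1)$ and independent of $\operatorname{sign}(g_j)$, so

$$e:=\int_0^\infty E[g\mid S(z)]\,dz\quad\text{is an exponential vector.} \tag{8}$$

We bound $E\,h(V(z))$ in two ways. First, (4) gives

$$E\,h(V(z))\le w_g(T)\,. \tag{9}$$

Second, a symmetric scalar variable $\xi$ satisfies $E\,h(\xi b_j)=\frac12E|\xi|\,(h(b_j)+h(-b_j))$, and $E|V_j(z)|=\exp(-z^2/2)\,E|g_j|$ by (6) and (7). Therefore

$$E\,h(V(z))\le\sum_{j=1}^pE\,h(V_j(z)b_j)=\exp(-z^2/2)\sum_{j=1}^pE\,h(g_jb_j)\le p\exp(-z^2/2)\,w_g(T)\,. \tag{10}$$

The first inequality is (3), and the last is (4) with $g_jb_j=E[g\mid g_j]$.

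Now apply (3) to (8) and take expectations, using Tonelli's theorem. Use (9) below $a=\sqrt{2\log p}$ and (10) above it:

$$w_e(T)\le\int_0^\infty E\,h(V(z))\,dz\le w_g(T)\left(a+\int_0^\infty p\exp\left(-\frac{(a+u)^2}{2}\right)du\right). \tag{11}$$

The last integrand is at most $\exp(-u^2/2)$, whose integral is $\sqrt{\pi/2}$. This proves (5). The second claim follows from $\sqrt2+\sqrt{\pi/(2\log2)}<3$. ∎

The proof of (2) is now complete, and nothing below is needed for it.

Equality holds in (5) when $p=1$. For the unit $\ell_1$ ball $B_1$ one has $w_e(B_1)=\sum_{k\le p}1/k\ge\log p$ and $w_g(B_1)\le\sqrt{2\log(2p)}$. So the order $\sqrt{\log p}$ is necessary, and as $p\to\infty$ the constant in (5) is within a factor $2+o(1)$ of the best possible.

### 3.3 General Sub-Exponential Entries

A standard reduction extends Theorem 1 to all independent centered sub-exponential entries (see [7, Lemmas 4.6 and 6.3] and [6, Lemma 7]). We include its proof for completeness.

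**Lemma 1** *Let $Y\in\mathbb{R}^p$ have independent centered entries such that, for some $c_1\ge1$ and $c_2>0$,*

$$P(|Y_j|>u)\le c_1\exp(-u/c_2)\quad\text{for all }u\ge0\,. \tag{12}$$

*Then $E\,h(Y)\le2c_1c_2\,w_e(T)$.*

*Proof:* By scaling, take $c_2=1$. Let $Y'$ be a copy of $Y$, let $\varepsilon$ be a vector of fair signs, and let $\delta$ be a vector of Bernoulli$(1/c_1)$ variables, with everything independent. Multiplying vectors entrywise,

$$E\,h(Y)\le E\,h(Y-Y')=E\,h(\varepsilon(Y-Y'))\le2E\,h(\varepsilon Y)\le2c_1E\,h(\delta\varepsilon Y)\,.$$

The first and last inequalities are (4), and the middle one is (3).

The entries of $Z=\delta\varepsilon Y$ are independent and symmetric, with $P(|Z_j|>u)\le\exp(-u)$. By the quantile coupling we can realize them as $Z_j=\varepsilon_jr_j$ with $0\le r_j\le\tau_j$. Here $\tau_j$ is standard exponential, and the pairs $(r_j,\tau_j)$ are independent of each other and of $\varepsilon$. Given all these variables, draw independent signs $\eta_j$ with means $r_j/\tau_j$. Then $\varepsilon\eta\tau$ is an exponential vector and $E[\varepsilon\eta\tau\mid\varepsilon,r,\tau]=Z$. By (4), $E\,h(Z)\le w_e(T)$. ∎

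In particular, if the entries of $e$ are only assumed centered with $P(|e_j|\ge u)=\exp(-u)$, then (2) holds with $c=6$.

## 4 Consequences for Recovery Bounds

Inequality (2) enters the analysis of [8] through the regularization parameter and through the restricted eigenvalue (RE) condition. We record what the present proof gives for each. We do not reprove the small-ball and VC-dimension results of [8], which do not depend on (2).

### 4.1 Regularization Parameter

The parameter $\lambda_n$ has to dominate $R^*(\frac1nX^T\omega)$. The dual norm $R^*$ is the support function of $\Omega_R=\{u:R(u)\le1\}$.

**Corollary 1** *Let $p\ge2$, and let $X$ have independent centered entries satisfying (12). Let $\omega$ be independent of $X$, with $E\omega_i^2\le\sigma^2$ for all $i$. Then for every norm $R$,*

$$E\left[R^*\left(\frac1nX^T\omega\right)\right]\le64\,c_1c_2\,\sigma\,w_g(\Omega_R)\sqrt{\frac{\log p}{n}}\,. \tag{13}$$

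*Proof:* Fix a unit vector $v\in\mathbb{R}^n$, and let $W$ be an $n\times p$ matrix of i.i.d. symmetric exponential entries. Lemma 1, applied to the set $\{vu^T:u\in\Omega_R\}\subset\mathbb{R}^{np}$, gives $E\,R^*(X^Tv)\le2c_1c_2\,E\,R^*(W^Tv)$.

The entries of $Y=W^Tv$ are independent and symmetric, and $E\exp(Y_j/2)=\prod_i(1-v_i^2/4)^{-1}\le4/3$. Hence $P(|Y_j|>u)\le\frac83\exp(-u/2)$. Lemma 1 and Theorem 1 now give $E\,R^*(Y)\le32\,w_g(\Omega_R)\sqrt{\log p}$. Finally, condition on $\omega$ and use $E\|\omega\|_2\le\sigma\sqrt n$. ∎

For the $\ell_1$ norm, (13) is the rate $\log p/\sqrt n$ of [8, Corollary 1].

### 4.2 The RE Condition

The sample size required in [8, Theorem 3] is of order $w_e(A)^2$, where $A\subseteq S^{p-1}$ is the error set. For such sets, changing the single estimate (10) reduces the logarithm. A bound of this type with unspecified constants also follows from [1, Corollary 1.3].

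**Corollary 2** *If $A\subseteq S^{p-1}$ and $w=w_g(A)>0$, then*

$$w_e(A)\le2w\left(\sqrt{\log(2p/w^2)}+\sqrt{\pi/2}\right). \tag{14}$$

*Proof:* By the Jensen and Cauchy–Schwarz inequalities and the bound $Q(z)\le\exp(-z^2/2)$,

$$E\,V_j(z)^2\le E\big[g_j^2\,\mathbb{I}[|g_j|>z]\big]\le\sqrt{3Q(z)}\le2\exp(-z^2/4)\,.$$

Thus $E\sup_{u\in A}\langle V(z),u\rangle\le E\|V(z)\|_2\le\rho\,w\exp(-z^2/8)$, where $\rho=\sqrt{2p}/w\ge1$. The left side is unchanged by translating $A$, because $V(z)$ is centered. Use this bound in place of (10), and split the integral in (11) at $a=2\sqrt{2\log\rho}$. The part above $a$ is at most $w\int_0^\infty\exp(-u^2/8)\,du=2w\sqrt{\pi/2}$. ∎

## 5 Conclusions

The width comparison of [8] does not require any analysis of the geometry of the set. An exponential vector is the integral over thresholds of conditional means of a Gaussian vector, and the factor $\sqrt{\log p}$ is the length of the range of thresholds that matter. This proves the theorem for all sets, with an explicit constant, from Jensen's inequality and calculus.
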